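\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\vP}{v({\rm P})}
\newcommand{\sz}{|{\rm P}|}

\begin{document}
\title{Approximation schemes for weighted maximin dispersion\\ over every $\ell_p$-ball: the exponents $1$, $4/3$ and $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $m$ weighted points, we seek a point of the unit $\ell_p$-ball in $\R^n$ whose smallest weighted squared Euclidean distance to them is as large as possible. Wu, Xia and Wang obtained the approximation bound $\frac12\bigl(1-O(\sqrt{\ln(m)/n})\bigr)$ for $p\ge2$ and asked about $1\le p<2$. For $p\ge2$ we prove the deterministic bound $1-\sqrt{2\ln(m)/n}$, whose error term has the best possible order unless ${\rm P}={\rm NP}$. For each fixed $p\in[1,\infty]$ we give a deterministic $(1-\eps)$-approximation in time $(mn)^{O(\eps^{-\kappa}\ln(1/\eps))}$ times a polynomial in the input length. Here $\kappa=1$ for $p=1$, $\kappa=4/3$ for $1<p<2$, and $\kappa=2$ for $p\ge2$. None of these values can be lowered unless 3-SAT instances of size $N$ can be solved in time $2^{N^{1-\Omega(1)}}$.

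\medskip
\noindent{\bf Keywords} Maximin dispersion $\cdot$ Approximation scheme $\cdot$ Convex relaxation $\cdot$ Hardness of approximation

\noindent{\bf Mathematics Subject Classification} 90C26 $\cdot$ 90C47 $\cdot$ 68W25 $\cdot$ 68Q17
\end{abstract}

\section{Introduction}
Convex relaxation followed by randomized rounding has been a standard route to approximation bounds for nonconvex quadratic programs since the work of Goemans and Williamson \cite{GW95}. For maximin dispersion this route has led to the asymptotic bound $1/2$, which plain random sampling attains as well. This paper shows that every fixed ratio below $1$ can be reached in polynomial time, and determines how the running time grows with the accuracy.

For $1\le p\le\infty$, the weighted maximin dispersion problem over the $\ell_p$-ball is
\[
{\rm (P)}\qquad \max_{\|x\|_p\le1}\Bigl\{f(x):=\min_{i=1,\ldots,m}\omega_i\|x-a^i\|_2^2\Bigr\},
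\]
with given points $a^1,\ldots,a^m\in\R^n$ and weights $\omega_i>0$. It is NP-hard for $p=\infty$ \cite{HA13}, for $p=2$ \cite{WX16} and, by recent work of Li, Xia and Xu \cite{LXX}, for $p=1$.

Haines et al.\ \cite{HA13} gave the first approximation algorithm, using a semidefinite programming (SDP) relaxation. Its asymptotic bound is $1/2$ for $p=\infty$, and Wang and Xia \cite{WX16} obtained the same for $p=2$. Wu, Xia and Wang \cite[Theorem 3]{WXW} covered all $p\ge2$. They showed that a scaled random sign vector gives the bound
\begin{equation}\label{old}
\frac{1-\sqrt{2\ln(m/\rho)/n}}{2}
\end{equation}
with probability at least $1-\rho$, and they asked whether such a bound holds for $1\le p<2$. Later work includes refined sampling algorithms for $p=2$ and $p=\infty$ \cite{WXu}, and an exact algorithm for $p=1$ in fixed dimension \cite{LXX}. We know of no published bound that tends to $1$, and of no published approximation bound for $p<2$.

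We improve (\ref{old}) as follows. Put
\[
\kappa=\kappa(p)=\begin{cases}1,&p=1,\\ 4/3,&1<p<2,\\ 2,&2\le p\le\infty.\end{cases}
\]
\begin{itemize}
\item For $p\ge2$, a deterministic rounding of the SDP relaxation has the bound $1-\sqrt{2\ln(m)/n}$, which is more than twice (\ref{old}) (Theorem \ref{thm:sdp}).
\item For every fixed $p\ge1$, and with no relation assumed between $m$ and $n$, (P) has a deterministic polynomial-time approximation scheme with exponent $O(\eps^{-\kappa}\ln(1/\eps))$ (Theorem \ref{thm:ptas}). In particular, the question of \cite{WXW} has a positive answer.
\item The order $\sqrt{\ln(m)/n}$ is optimal unless ${\rm P}={\rm NP}$. The power $\kappa(p)$ is optimal for every $p$ under a hypothesis on the complexity of 3-SAT (Theorem \ref{thm:hard}).
\end{itemize}
Most of the work concerns $p<2$. The value $4/3$ comes from the cubic term in the expansion of $|1+u|^p$, which appears in both the algorithm and the lower bound.

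Several of our tools are classical. We derandomize by conditional expectations as in \cite{Ra}. For $p\ge2$, the scheme combines rounding in high dimension with enumeration in low dimension, as was done for the farthest string problem in \cite{LLMWZ}. For $p<2$ we use a truncation familiar from estimates of entropy numbers \cite{EN}, an energy argument in the style of weak regularity \cite{FK}, and a grouped form of Maurey's sampling method \cite{Pi}. Encoding linear constraints by distances to given points is also the basis of the reductions in \cite{WX16,LXX}.

Section 2 treats the SDP relaxation. Section 3 develops the approximation scheme, Section 4 proves the lower bounds, and Section 5 concludes.

We write $v(\cdot)$ for an optimal value, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $[n]=\{1,\ldots,n\}$. The vector $x_J$ agrees with $x$ on $J\subseteq[n]$ and is zero elsewhere. A vector is $k$-sparse if it has at most $k$ nonzero entries, and ``largest entries'' refers to absolute values. We assume $m\ge2$, repeating a point if necessary, and set
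\[
D_i(x)=\|x-a^i\|^2,\qquad \Phi(x)=\|x\|_p^p\quad(p<\infty),\qquad L=\ln(2mn).
\]
In statements about running time, $p$ is a fixed rational number or $\infty$, the data are rational, and $\sz$ is the input length. Implied constants may depend on $p$.

As in \cite{WXW}, algorithms are described with exact arithmetic and exact solutions of convex programs. In the bit model one uses the ellipsoid method \cite{GLS} with polynomially many bits and scales each candidate back into the ball. Since $f$ is Lipschitz on the ball and $\vP\ge\min_i\omega_i/m^2$ (see the proof of Lemma \ref{lem:grid}), this costs an exponentially small relative error.

\section{Approximation algorithm by rounding the SDP relaxation}
Let $2\le p\le\infty$. The relaxation of \cite{HA13} can be written as
\begin{align*}
{\rm (SDP)}\qquad\max_{X,x}\ &\min_{i}\ \omega_i\bigl({\rm Tr}\,X-2(a^i)^Tx+\|a^i\|^2\bigr)\\
{\rm s.t.}\ &\|(X_{11},\ldots,X_{nn})\|_{p/2}\le1,\qquad X\succeq xx^T.
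\end{align*}
The rounding in \cite{HA13} keeps the diagonal of $X$ and discards $x$. We keep $x$ and recompute the diagonal, so that only small coordinates are random. Hoeffding's inequality will be used in the following form.

\begin{lem}[\cite{Ho}]\label{lem:hoef}
Let $z$ be a random vector with mean zero whose restrictions $z_G$ to the classes $G$ of a partition of $[n]$ are independent. Suppose that any two values of each $z_G$ are at distance at most $2\eta$. Then, for $w\in\R^n$ and $\alpha>0$,
\[
\E\, e^{w^Tz}\le e^{\eta^2\|w\|^2/2},\qquad \Pr\bigl(w^Tz<-\alpha\eta\|w\|\bigr)\le e^{-\alpha^2/2}.
\]
\end{lem}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1: Deterministic rounding for $p\ge2$.}
\begin{enumerate}
\item Let $\alpha=\sqrt{2\ln m}$ and $\delta=\alpha/\sqrt n$. If $\delta\ge1$, output $\widetilde x=0$ and stop.
\item Find an optimal solution $(X^*,x^*)$ of (SDP) and set $\bar x=(1-\delta)x^*$. Choose $\tau>0$ such that the vector with entries $r_j=\max\{|\bar x_j|,\tau\}$ has $\|r\|_p=1$.
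\item Let $y_j\in\{-r_j,r_j\}$ be independent with $\E y_j=\bar x_j$, and let
\[
\Psi(y)=\sum_{i:\,a^i\ne0}\exp\Bigl(\frac{\alpha\,(a^i)^T(y-\bar x)}{\tau\|a^i\|}\Bigr).
\]
Fix $y_1,\ldots,y_n$ in turn without increasing the conditional expectation of $\Psi$.
\item Output $\widetilde x=y$.
\end{enumerate}
\end{minipage}}
\end{center}

The number $\tau$ exists because $\|\bar x\|_p<1$. Each conditional expectation in Step 3 is a sum of at most $m$ explicit products, so the algorithm runs in polynomial time.

\begin{thm}\label{thm:sdp}
For $2\le p\le\infty$, Algorithm 1 returns a feasible point with
\[
f(\widetilde x)\ge\Bigl(1-\sqrt{\tfrac{2\ln m}{n}}\Bigr)\vP .
\]
The same inequality holds with $v({\rm SDP})$ in place of $\vP$.
\end{thm}
\begin{proof}
We may assume $\delta<1$. Then $\|\widetilde x\|_p=\|r\|_p=1$. Put $R=n^{1/2-1/p}$ and $u_j=(1-\delta)X^*_{jj}+\delta n^{-2/p}$, so that $u_j\ge\bar x_j^2$ and $\|u\|_{p/2}\le1$. We claim that
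\begin{equation}\label{water}
\|r\|^2\ge\sum_ju_j=(1-\delta){\rm Tr}\,X^*+\delta R^2 .
\end{equation}
For $p=\infty$ this holds since $r=\mathbf 1$. For $p<\infty$, convexity gives
\[
u_j^{p/2}-r_j^p\ge\tfrac p2\,r_j^{p-2}(u_j-r_j^2)\ge\tfrac p2\,\tau^{p-2}(u_j-r_j^2),
\]
where the second step uses that either $r_j=\tau$ or $u_j\ge\bar x_j^2=r_j^2$. The left-hand sides have a nonpositive sum, and (\ref{water}) follows.

A coordinate $y_j$ is nonconstant only if $r_j=\tau$. By Lemma \ref{lem:hoef}, $\Psi(\widetilde x)\le\E\Psi\le me^{\alpha^2/2}=e^{\alpha^2}$. As $\tau\le n^{-1/p}$, we obtain $(a^i)^T(\widetilde x-\bar x)\le\alpha\tau\|a^i\|\le\delta R\|a^i\|$ for every $i$. Together with (\ref{water}) this gives
\[
D_i(\widetilde x)\ge(1-\delta)\bigl({\rm Tr}\,X^*-2(a^i)^Tx^*+\|a^i\|^2\bigr)+\delta\bigl(R-\|a^i\|\bigr)^2 .
\]
Hence $f(\widetilde x)\ge(1-\delta)v({\rm SDP})\ge(1-\delta)\vP$.
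\end{proof}

\begin{remark}
Thus $\vP/v({\rm SDP})\to1$ as $n/\ln m\to\infty$, uniformly in $p\ge2$. The factor $1/2$ in \cite{HA13} is caused by the rounding and not by the relaxation.
\end{remark}

\section{Approximation scheme for every $p\ge1$}
The scheme guesses $k=O(L\eps^{-\kappa})$ coordinates of a nearly optimal point. Trying all $\binom nk$ positions would take superpolynomial time, so we first restrict the positions. We then discretize the values, and finally show that $k$ coordinates suffice.

Until the statement of Theorem \ref{thm:ptas}, $1/\eps$ is an integer that is sufficiently large in terms of $p$. Expanding the square and using $2\beta t\le\eps t^2+\beta^2/\eps$ gives
\begin{equation}\label{gain}
(x-a^i)^Tz\ge-\beta\|x-a^i\|\quad\Longrightarrow\quad D_i(x+z)\ge(1-\eps)D_i(x)+\|z\|^2-\beta^2/\eps .
\end{equation}
In particular, the choice $\beta=\|z\|$ shows that, for all $x$ and $z$,
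\begin{equation}\label{move}
D_i(x+z)\ge(1-\eps)D_i(x)-\|z\|^2/\eps .
\end{equation}

\subsection{Finding the support}
\begin{lem}\label{lem:support}
Let $1\le p<2$, let $C=C(p)$ be sufficiently large and let $d=\lceil L\eps^{-C}\rceil$. One can list a family $\mathcal J$ of $e^{O(L\eps^{-1}\ln(1/\eps))}$ subsets of $[n]$, each of size at most $d$ and each in polynomial time, such that some feasible $y$ supported in a member of $\mathcal J$ has $f(y)\ge(1-\eps)^4\vP$.
\end{lem}
\begin{proof}
If $n\le d$, take $\mathcal J=\{[n]\}$. Assume $n>d$, and let $g$ be the least positive integer with $(n/g)^g\ge e^{2L}$. Then $g\le\lceil2L\rceil\le 3L$, and minimality gives $(n/g)^g\le ne^{2L}\le e^{3L}$. Set
\[
\nu=\tfrac2p-1,\quad s=8g/\eps,\quad A=\lceil8^{1/\nu}\rceil,\quad q=\lceil(2/\eps)^{1/\nu}\rceil s,\quad \ell=\lceil\log_2(4/\eps^2)\rceil .
\]
Let $\mathcal J$ consist of all sets obtained as follows. Start with the positions of the $2q$ largest entries of some $a^i$. Then make, in any order,
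\begin{itemize}
\item[(a)] at most $\ell+1$ moves, each adding an arbitrary set of at most $As$ positions;
\item[(b)] at most $4\ell/\eps$ moves, each adding the positions of the $8q/\eps$ largest entries of some $a^i$ outside the current set.
\end{itemize}
Ties are broken by index. For large $C$, all these sets have size at most $d$, and $4q\le n$. A move (a) has at most $(en/(As))^{As}\le(n/g)^{As}\le e^{24AL/\eps}$ choices, and a move (b) has $m$ choices. This gives the stated size of $\mathcal J$.

We shall use that $\|t\|^2\le\|t\|_\infty^{2-p}\Phi(t)$, and hence, for $l>0$,
\begin{equation}\label{tail}
\Phi(t)\le B,\quad \|t\|_\infty^p\le B/l\quad\Longrightarrow\quad\|t\|^2\le B^{2/p}l^{-\nu}.
\end{equation}

\emph{Step 1: using spare $\ell_p$ mass.} We claim that for every $2q$-sparse $x$ and every $B\ge0$ there is an $s$-sparse $z$ with
\begin{equation}\label{spike}
\Phi(x+z)=\Phi(x)+B,\qquad D_i(x+z)\ge(1-\eps)D_i(x)+\tfrac12B^{2/p}s^{-\nu}\quad\text{for all }i.
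\end{equation}
Choose a uniformly random set $S$ of $s$ positions outside the support of $x$. Fix $w=x-a^i$, and call $j$ heavy if $|w_j|>\sqrt g\,\|w\|/s$. There are at most $s^2/g$ heavy positions. The probability that $S$ contains $g$ or more of them is at most
\[
\Bigl(\frac{es^2}{g^2}\Bigr)^g\Bigl(\frac{2s}n\Bigr)^g=\Bigl(\frac{1024\,e\,g}{\eps^3n}\Bigr)^g\le\Bigl(\frac gn\Bigr)^{g/2}\le e^{-L}<\frac1m,
\]
because $n/g\ge\eps^{-C}/3$. So some $S$ avoids this event for every $i$. The heavy and the other positions then each contribute at most $\sqrt g\,\|w\|$ to $\sum_{j\in S}|w_j|$. Take $z=(B/s)^{1/p}\mathbf 1_S$ and apply (\ref{gain}) with $\beta=2\sqrt g\,(B/s)^{1/p}$. Since $\|z\|^2=B^{2/p}s^{-\nu}=2\beta^2/\eps$, we get (\ref{spike}).

\emph{Step 2: a sparse solution.} Let $x^*$ be optimal for (P), and let $\theta$ be the $q$-th largest of the numbers $|x_j^*|$. Put $t_j={\rm sign}(x^*_j)\min\{|x^*_j|,\theta\}$ and $B=\Phi(t)\ge q\theta^p$. The vector $x^*-t$ is $q$-sparse, and $\Phi(x^*-t)\le1-B$ by superadditivity of the $p$-th power. By (\ref{tail}),
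\[
\|t\|^2/\eps\le B^{2/p}q^{-\nu}/\eps\le\tfrac12B^{2/p}s^{-\nu}.
\]
Applying (\ref{move}) and then (\ref{spike}) gives a feasible $2q$-sparse point $x$ with $f(x)\ge(1-\eps)^2\vP$.

\emph{Step 3: locating the support.} Let $a$ be a given point nearest to $x$, and let $r=\|x-a\|$. Start with the set $J$ of positions of the $2q$ largest entries of $a$. Write $u=x-x_J$ for the current set $J$. As $x$ is $2q$-sparse, $\|a-a_J\|\le\|a-x\|$, so initially $\|u\|\le2r$. While $\|u\|>\eps r$, apply one of the following rules, and stop if neither applies.
\begin{itemize}
\item If the $As$ largest entries of $u$ carry at least half of $\|u\|^2$, add them by a move (a). This reduces $\|u\|^2$ by at least half.
\item If $|u^Ta^i|>\sqrt\eps\,\|u\|\,\|a^i-a^i_J\|$ for some $i$, make the move (b) for this $i$.
\end{itemize}
In the second rule, let $T$ be the added set. The entries of $a^i$ outside $J\cup T$ are at most $\sqrt{\eps/(8q)}\,\|a^i-a^i_J\|$ in absolute value, and $\|u\|_1\le\sqrt{2q}\,\|u\|$. These entries therefore contribute at most $\frac12\sqrt\eps\,\|u\|\,\|a^i-a^i_J\|$ to $|u^Ta^i|$. By the Cauchy--Schwarz inequality, $\|u_T\|\ge\frac12\sqrt\eps\,\|u\|$, so the move multiplies $\|u\|^2$ by at most $1-\eps/4$. Hence the process stops after at most $\ell$ moves (a) and $4\ell/\eps$ moves (b).

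If it stops with $\|u\|\le\eps r$, then $\|x_J-a^i\|\ge(1-\eps)\|x-a^i\|$ for all $i$, and we take $y=x_J$. Otherwise neither rule applies. Put $B=\Phi(u)$. The failure of the first rule and (\ref{tail}) give
\[
\|u\|^2\le2B^{2/p}(As)^{-\nu}\le\tfrac14B^{2/p}s^{-\nu}.
\]
The failure of the second rule and $\|a^i-a^i_J\|^2\le D_i(x_J)$ give
\[
D_i(x)=D_i(x_J)+\|u\|^2-2u^Ta^i\le(1+\eps)D_i(x_J)+2\|u\|^2 .
\]
Thus $D_i(x_J)\ge(1-\eps)D_i(x)-\frac12B^{2/p}s^{-\nu}$. By (\ref{spike}) there is a feasible $y=x_J+z$ with $f(y)\ge(1-\eps)^2f(x)$. One more move (a) adds the support of $z$ to $J$.
\end{proof}

\subsection{Finding the values}
\begin{lem}\label{lem:grid}
Let $1\le p\le\infty$ and $k\le d\le k\eps^{-O(1)}$. Given a family $\mathcal J$ of sets of size at most $d$, one can compute in time $|\mathcal J|\,\eps^{-O(k)}\sz^{O(1)}$ a list $\mathcal L$ of $k$-sparse vectors with the following property. If $x$ is feasible, is supported in a member of $\mathcal J$, and has $f(x)\ge\vP/2$, then there is an $x'$ such that
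\[
|x'_j|\le|x_j|\ \text{ for all }j,\qquad f(x')\ge(1-\eps)^2f(x),\qquad x'_H\in\mathcal L\ \text{ whenever }|H|\le k .
\]
\end{lem}
\begin{proof}
Take $m+1$ feasible points with spacing $2/m$ on a coordinate axis. One of them has distance at least $1/m$ from every $a^i$, so $\vP\ge\omega_{\min}/m^2$. Therefore $r=\min_i\|x-a^i\|$ lies between $(\omega_{\min}/(2m^2\omega_{\max}))^{1/2}$ and $\sqrt n+\|a^1\|$. Let $\eta$ be the power of two with $\eps r/(2\sqrt d)<\eta\le\eps r/\sqrt d$. It has $\sz^{O(1)}$ possible values.

For each possible $\eta$, each $i$, each $J\in\mathcal J$ and each $H\subseteq J$ with $|H|\le k$, list all $h\in\eta\mathbb Z^n$ supported in $H$ with $\|h-a^i_H\|\le4\eta\sqrt d/\eps$. For each $J$ there are at most $(ed/k)^k$ sets $H$. The integer vectors $h/\eta$ lie in an $\ell_1$-ball of dimension at most $k$ and radius $4\sqrt{kd}/\eps=k\eps^{-O(1)}$. Such a ball has $\eps^{-O(k)}$ integer points, which can be enumerated directly. This gives the time bound.

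Obtain $x'$ by rounding every entry of $x$ towards zero to a multiple of $\eta$. Then $\|x'-x\|\le\eps r$, which gives the bound on $f(x')$. If $a^i$ is nearest to $x$, then $\|x'-a^i\|\le2r\le4\eta\sqrt d/\eps$. So every $x'_H$ with $|H|\le k$ is listed.
\end{proof}

\subsection{The case $p=1$}
\begin{lem}\label{lem:one}
Let $p=1$ and $k=2\lceil250L/\eps\rceil$. For every feasible $x$ there is a feasible $k$-sparse $y$, supported in the support of $x$, with $f(y)\ge(1-\eps)f(x)$.
\end{lem}
\begin{proof}
After reflecting coordinates, assume $x\ge0$. We may also assume that $x$ has more than $l=k/2$ nonzero entries. By continuity there is an $\eta>0$ with $\sum_j\min\{x_j/\eta,1\}=l$. Put $t_j=\min\{x_j,\eta\}$. Greedily partition the support into groups $G$ whose masses $\mu_G=\sum_{j\in G}t_j$ lie in $[2\eta,5\eta]$. The number of groups is between $l/5$ and $l/2$.

Independently in each group, choose one index $j$ with probability $t_j/\mu_G$ and place the whole mass $\mu_G$ on it. Call the resulting vector $t'$, and put $z=t'-t$ and $y=x+z$. Then $\|y\|_1=\|x\|_1$. Also $y$ is $k$-sparse, because $x-t$ and $t'$ are $l$-sparse. Each chosen index has $z_j\ge\eta$, so $\|z\|^2\ge l\eta^2/5$.

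Apply Lemma \ref{lem:hoef} with parameter $5\eta$ and $\alpha=\sqrt{2L}$. With positive probability, the hypothesis of (\ref{gain}) holds for all $i$ with $\beta^2=50L\eta^2$. Since $\beta^2/\eps\le l\eta^2/5$, the lemma follows.
\end{proof}

\subsection{The case $1<p<2$}
Here the $k$ largest coordinates are used to convert unused $\ell_p$ mass into distance. The rate of conversion will be just high enough to make the problem in the other coordinates convex.

Put $\gamma=p(p-1)/2\in(0,1)$. Taylor's formula gives, for all real $u$,
\begin{equation}\label{taylor}
|1+u|^p=1+pu+\gamma u^2\chi(u),\qquad \chi(u)=2\int_0^1(1-\theta)|1+\theta u|^{p-2}\,d\theta\ \ge\ \frac1{1+|u|}.
\end{equation}
We have $\chi(0)=1$, and $\chi'$ is continuous and negative on $(-1,\infty)$. A skewed perturbation therefore uses less $\ell_p$ mass than the quadratic term predicts.

\begin{lem}\label{lem:skew}
There are an integer $M\ge1$ and a number $c\in(0,1)$, depending only on $p$, with the following property. Let $\xi$ equal $M$ with probability $1/(M+1)$ and $-1$ otherwise. Then, for $t\ge\tau>0$ and $\sigma\ge0$,
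\[
\E|t+\sigma\xi|^p-t^p\le\gamma M\sigma^2\tau^{p-2}\bigl(1-c\min\{\sigma/\tau,1\}\bigr).
\]
\end{lem}
\begin{proof}
Note that $\E\xi=0$ and $\E\xi^2=M$. First let $t=\tau=1$. Choose $U$ such that $w^{p/2}\le\gamma w/2$ for $w\ge U$. Choose $c_0,C_0>0$ such that $\chi(\sigma)\le1-c_0\sigma$ and $\chi(-\sigma)\le1+C_0\sigma$ for $0\le\sigma\le1/2$. Take $M\ge4U$ so large that $(Mc_0-C_0)/(M+1)\ge c_0/2$.

If $\sigma\ge1/2$, Jensen's inequality gives
\[
\E|1+\sigma\xi|^p-1\le(1+M\sigma^2)^{p/2}-1\le(M\sigma^2)^{p/2}\le\gamma M\sigma^2/2 .
\]
If $\sigma<1/2$, then (\ref{taylor}) and $\chi(M\sigma)\le\chi(\sigma)$ give
\[
\E|1+\sigma\xi|^p-1=\gamma M\sigma^2\,\frac{M\chi(M\sigma)+\chi(-\sigma)}{M+1}\le\gamma M\sigma^2(1-c_0\sigma/2).
\]
By scaling, the claim holds for $t=\tau$ with the constant $c_1=\min\{1,c_0\}/2$.

In general, apply this with $\tau$ replaced by $t$. If $t\le2\tau$, use $t^{p-2}\le\tau^{p-2}$ and $\sigma/t\ge\sigma/(2\tau)$. If $t>2\tau$, use $t^{p-2}\le2^{p-2}\tau^{p-2}$. Thus $c=\min\{c_1/2,\,1-2^{p-2}\}$ works.
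\end{proof}

\begin{lem}\label{lem:exchange}
There is an integer $k=\Theta(L\eps^{-4/3})$ with the following property. Let $x$ be feasible, with $|x_j|\ge\tau>0$ on a set $H$ of size $k$, and let $\lambda=\tau^{2-p}/\gamma$. Given $x$, $H$ and $\tau$, one can list at most $2^k$ points, among which is a feasible $y$ with
\[
D_i(y)\ge(1-\eps)^2D_i(x)+\lambda\bigl(1-\Phi(x)\bigr)\qquad\text{for all }i.
\]
\end{lem}
\begin{proof}
With $M$ and $c$ from Lemma \ref{lem:skew}, define
\[
\delta=\Bigl(\frac{c^2(1/\gamma-1)\eps}{8M}\Bigr)^{1/3},\qquad \beta_0^2=2(M+1)^2\bigl(L+\ln(M+1)\bigr).
\]
Let $k$ be the least multiple of $M+1$ with $k\ge\beta_0^2/(M\eps\delta)$. As $\eps$ is small, $2\eps\le\delta\le c/2$.

After reflecting coordinates, assume $x_j>0$ on $H$. Put $x'=x-\eps\tau\mathbf 1_H$, and define $W,\sigma>0$ by
\begin{equation}\label{defW}
(1-\delta)W=\lambda\bigl(1-\Phi(x)\bigr)+k\eps\tau^2,\qquad W=kM\sigma^2 .
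\end{equation}
Split $H$ into groups of size $M+1$. List all points $y=x'+\sigma\xi$, where $\xi$ vanishes outside $H$ and has, in each group, one entry $M$ and all other entries $-1$. There are at most $2^k$ such vectors, and each has $\|\sigma\xi\|^2=W$. Let $\xi$ be uniformly distributed among them.

We first show that $\E\Phi(y)\le1$. For $t\ge\tau$, convexity gives $t^p-(t-\eps\tau)^p\ge\tau^p-(1-\eps)^p\tau^p\ge\eps\tau^p$. Hence
\[
\lambda\bigl(1-\Phi(x')\bigr)\ge\lambda\bigl(1-\Phi(x)\bigr)+k\eps\tau^2/\gamma=(1-\delta)W+(1/\gamma-1)k\eps\tau^2 .
\]
Let $\theta=\min\{\sigma/\tau,1\}$. Lemma \ref{lem:skew}, with $(1-\eps)\tau$ in place of $\tau$, gives
\[
\lambda\bigl(\E\Phi(y)-\Phi(x')\bigr)\le\frac{W(1-c\theta)}{1-\eps}\le W(1+\delta-c\theta).
\]
It therefore suffices to check that
\[
W(2\delta-c\theta)\le(1/\gamma-1)k\eps\tau^2 .
\]
This is clear if $c\theta\ge2\delta$. Otherwise $\sigma<2\delta\tau/c$, and the left side is at most $8kM\delta^3\tau^2/c^2$. This equals the right side by the choice of $\delta$.

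Now shift all groups of $\xi$ cyclically at the same time. Over the $M+1$ shifts, every entry in $H$ takes the value $M$ exactly once. So the average of $\Phi(y)$ over each orbit equals $\E\Phi(y)$, and $y$ is feasible with probability at least $1/(M+1)$.

By Lemma \ref{lem:hoef} with parameter $(M+1)\sigma$, the probability that $(x'-a^i)^T\sigma\xi<-\sigma\beta_0\|x'-a^i\|$ for some $i$ is at most $me^{-L}/(M+1)<1/(M+1)$. Thus for some feasible $y$ we may apply (\ref{gain}) at $x'$, for all $i$, with $\beta=\sigma\beta_0$. Our choice of $k$ gives $\beta^2/\eps\le\delta W$. Using (\ref{move}) as well, we obtain
\[
D_i(y)\ge(1-\eps)D_i(x')+(1-\delta)W\ge(1-\eps)^2D_i(x)-k\eps\tau^2+(1-\delta)W .
\]
By (\ref{defW}), this is the assertion.
\end{proof}

Let $h$ be a feasible vector whose support $H$ has size $k$. Put $\tau=\min_{j\in H}|h_j|$ and $\lambda=\tau^{2-p}/\gamma$, and consider
\begin{align*}
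({\rm CP}_h)\qquad\max_x\ &\min_i\ \omega_i\bigl[D_i(x)+\lambda\bigl(1-\Phi(x)\bigr)\bigr]\\
{\rm s.t.}\ &x_H=h,\qquad |x_j|\le\tau\ \ (j\notin H),\qquad\Phi(x)\le1 .
\end{align*}
The function $t^2-\lambda|t|^p$ is continuously differentiable, and its second derivative is $2-2(\tau/|t|)^{2-p}\le0$ for $0<|t|\le\tau$. So the objective is concave on the feasible set, and $({\rm CP}_h)$ is a convex program.

\subsection{The scheme}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 2: Approximation scheme for $1\le p\le\infty$.}
\begin{enumerate}
\item Take $k$ from Lemma \ref{lem:one} if $p=1$ and from Lemma \ref{lem:exchange} if $1<p<2$. Take $k=\lceil2L/\eps^2\rceil$ if $p\ge2$.
\item If $p\ge2$ and $n>k$, run Algorithm 1 and stop. If $p\ge2$ and $n\le k$, set $d=k$ and $\mathcal J=\{[n]\}$. If $p<2$, take $d\ge k$ and $\mathcal J$ from Lemma \ref{lem:support}.
\item Compute the list $\mathcal L$ of Lemma \ref{lem:grid}.
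\item If $1<p<2$, then for every feasible $h\in\mathcal L$ with exactly $k$ nonzero entries, solve $({\rm CP}_h)$ and list the points that Lemma \ref{lem:exchange} gives for its solution.
\item Output the best feasible point $\widetilde x$ listed in Steps 3 and 4.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm:ptas}
Fix $p\in[1,\infty]$. For every instance of {\rm(P)} and every $\eps\in(0,1/2]$, a feasible point $\widetilde x$ with $f(\widetilde x)\ge(1-\eps)\vP$ can be computed deterministically in time
\[
(mn)^{O(\eps^{-\kappa(p)}\ln(1/\eps))}\,\sz^{O(1)} .
\]
\end{thm}
\begin{proof}
After reducing $\eps$ by a constant factor, it suffices to show that Algorithm 2 has ratio $(1-\eps)^8$ and the stated running time. The time bound follows from Lemmas \ref{lem:support}, \ref{lem:grid} and \ref{lem:exchange}, since $k=\Theta(L\eps^{-\kappa})$ and $\kappa\ge1$.

Let $p\ge2$. If $n>k$, Theorem \ref{thm:sdp} gives the ratio $1-\eps$. If $n\le k$, Lemma \ref{lem:grid} applied to an optimal point gives the ratio $(1-\eps)^2$.

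Let $p=1$. Lemmas \ref{lem:support}, \ref{lem:one} and \ref{lem:grid}, in this order, give a feasible point of $\mathcal L$ with value at least $(1-\eps)^7\vP$.

Let $1<p<2$. Lemmas \ref{lem:support} and \ref{lem:grid} give a feasible $x'$ with $f(x')\ge(1-\eps)^6\vP$ such that $x'_H\in\mathcal L$ whenever $|H|\le k$. If $x'$ is $k$-sparse, it is itself listed. Otherwise let $H$ be the positions of its $k$ largest entries, and let $h=x'_H$. Then $x'$ is feasible for $({\rm CP}_h)$, so $v({\rm CP}_h)\ge f(x')$. By Lemma \ref{lem:exchange}, Step 4 lists a feasible point of value at least $(1-\eps)^2v({\rm CP}_h)\ge(1-\eps)^8\vP$.
\end{proof}

\begin{remark}
For each fixed $1\le p<2$, the case $\eps=1/2$ already gives a polynomial-time bound larger than (\ref{old}), which answers the question in \cite{WXW}. Theorem \ref{thm:ptas} also covers the range $m\ge e^{n/2}$, where (\ref{old}) is negative.
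\end{remark}

\section{Lower bounds}
To bound the running time from below we assume the following.
\begin{quote}
{\bf (H)} There is no $\delta>0$ such that satisfiability of 3-CNF formulas of size $N$ can be decided deterministically in time $2^{O(N^{1-\delta})}$.
\end{quote}
This is a weakening of the exponential time hypothesis, which we do not assume. We refer to \cite{MIT} for the status of both.

\begin{thm}\label{thm:hard}
Fix $p\in[1,\infty]$.
\begin{itemize}
\item[\rm(a)] If $p\ge2$, there is a $c>0$ such that it is NP-hard to approximate {\rm(P)} within the factor $1-c\sqrt{\ln(m)/n}$.
\item[\rm(b)] Assume {\rm(H)}, and let $A\ge1$ and $0<\delta<1$ be constants. No deterministic algorithm, given $\eps$ and an instance of {\rm(P)}, finds a $(1-\eps)$-approximate solution in time
\[
2^{O(\eps^{-A})}\,\sz^{O(\eps^{-\kappa(p)+\delta})}.
\]
\end{itemize}
\end{thm}
\begin{proof}
We use the PCP theorem with quasilinear size \cite{Di}, followed by the degree reduction of \cite{PY}. They give constants $\Delta,\gamma_0>0$ and a polynomial-time reduction with the following properties. A 3-CNF formula of size $N_0$ is mapped to one with $N=N_0(\ln N_0)^{O(1)}$ variables, each occurring in at most $\Delta$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least $\gamma_0N$ clauses of the image.

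\emph{Step 1: patterns.} Use $n=2N$ coordinates, one for each literal. A \emph{pattern} is one of the following vectors in $\{0,\pm1\}^n$. Each clause gives the vector equal to $-1$ on its literals. Each variable gives the two vectors equal to $(1,1)$ and to $(-1,-1)$ on its two literals. All other entries are zero. A sign vector \emph{matches} a pattern if it agrees with it on the support of the pattern.

A satisfying assignment gives a sign vector with sum zero that matches no pattern. In the unsatisfiable case, every sign vector matches at least $\gamma_0N/\Delta$ patterns. To see this, read an assignment from the positive literals. Each violated clause is either matched or contains a variable whose two literals have equal signs.

We choose a small constant $\zeta\le1/4$ with $1/\zeta$ an integer, and then a large constant $K\ge1$; both are specified below. Let $b=o(n)$ be a positive integer, let $n$ be large, and define $\eps$ by
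\[
b=K\eps^{\kappa}n .
\]
Thus $\eps\to0$ as $n\to\infty$.

Partition the coordinates into \emph{blocks} of size between $b/\zeta$ and $2b/\zeta$. Each coordinate occurs in at most $\Delta+2$ patterns, so a greedy colouring splits the patterns into $O(1)$ classes, each with pairwise disjoint supports. Split these classes into \emph{groups} of at most $b/\zeta$ patterns, using $O(\zeta n/b)$ groups in all. These implied constants depend only on $\Delta$.

\emph{Step 2: the instance.} A \emph{test} is a pair $(w,\beta)$ of one of three types.
\begin{itemize}
\item[(T1)] $w=-\mathbf 1/\sqrt n$ and $\beta=0$.
\item[(T2)] For each set $S$ of $b$ coordinates, $w$ ranges over a $\zeta$-net of the unit sphere of $\R^S$, and $\beta=\sqrt b$. We use the $2^{O(b)}$ normalizations of the nonzero integer vectors of $\ell_1$-norm at most $2b/\zeta$.
\item[(T3)] For each sum $\pi$ of $b$ distinct patterns from one group, $w=\pi/\|\pi\|$ and $\beta=(\|\pi\|^2-2b)/\|\pi\|$.
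\end{itemize}
If $p\ge2$, we keep in (T2) only the sets $S$ contained in a block. Every test has $\|w\|=1$ and $|\beta|\le\sqrt n$.

For each test and each $R=2^j\sqrt n$ with $1\le j\le\lceil3\log_2n\rceil$, include the point $Rw$ with weight $(n-2R\beta+R^2)^{-1}$. Include also the origin with weight $1/n$. With $h=\eps^{1/3}$, the feasible region for the variable $y$ is
\begin{align*}
\|y\|_p&\le n^{1/p}&&\text{if }p=1\text{ or }p\ge2,\\
\sum_j|1+hy_j|^p&\le\tfrac n2\bigl((1+h)^p+(1-h)^p\bigr)&&\text{if }1<p<2 .
\end{align*}
In both cases it is an $\ell_p$-ball, so a translation and a scaling give an instance of (P).

Suppose that the formula is satisfiable. The sign vector $y$ of a satisfying assignment is feasible, has $\|y\|^2=n$, and obeys $w^Ty\le\beta$ for every test. Hence $\vP\ge1$.

Conversely, suppose that a feasible $y$ has value at least $1-\eps$. In Steps 3 and 4 we show that the formula is satisfiable.

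\emph{Step 3: all tests nearly hold.} The origin gives $\|y\|^2\ge(1-\eps)n$. Define $Q,Z>0$ by
\[
Q=\max\{\|y\|^2-n,\ 4\eps n\}=Z^2\eps^{\kappa-1}n .
\]
Since $0<n-2R\beta+R^2\le4R^2$, the point $Rw$ gives $w^Ty\le\beta+Q/(2R)+2\eps R$. Feasible points have $\|y\|\le3n/h$, so $2\sqrt n\le\sqrt{Q/\eps}\le n^3$. Thus one of our radii $R$ lies in $[\sqrt{Q/\eps},2\sqrt{Q/\eps}]$, and for every test
\begin{equation}\label{test}
w^Ty\le\beta+5\sqrt{\eps Q}=\beta+5Z\sqrt{b/K}.
\end{equation}

We claim that $Z\le Z_0$ for large $n$, where $Z_0$ depends only on $p$. If $p\ge2$, then $\|y\|^2\le n$ and $Z=2$. Let $p<2$ and assume $Z>2$, so that $Q=\|y\|^2-n$. Let $T$ be the Euclidean norm of the $b$ largest entries of $y$. By (T2) and (\ref{test}),
\[
T\le2(1+5Z)\sqrt b\le11Z\sqrt b,\qquad T^2\le121K\eps Q\le Q/4 .
\]
All other entries of $y$ are at most $11Z$ in absolute value.

If $p=1$, then $Z^2n=Q\le\|y\|^2\le Q/4+11Z\|y\|_1\le Z^2n/4+11Zn$, so $Z\le15$.

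If $1<p<2$, then $Q=Z^2hn$, and (T1) gives $-\sum_jy_j\le5Zh^2n$. Feasibility and (\ref{taylor}) imply
\[
\gamma h^2\sum_j\frac{y_j^2}{1+h|y_j|}\le\gamma h^2n+O(h^3n)+5pZh^3n .
\]
Keeping only the terms outside the $b$ largest entries, we get $\|y\|^2-T^2\le(1+11Zh)\bigl(n+O(Zhn)\bigr)$. Hence
\[
\tfrac34Z^2hn\le O(Zhn+Z^2h^2n),
\]
with constants depending only on $p$. As $h\to0$, the claim follows.

Take $K=\max\{1,(5Z_0/\zeta)^2\}$. Then (\ref{test}) gives $w^Ty\le\beta+\zeta\sqrt b$ for every test.

\emph{Step 4: decoding.} By (T2), the $b$ largest entries of each block have norm at most $\frac{1+\zeta}{1-\zeta}\sqrt b\le(1+4\zeta)\sqrt b$. There are at most $\zeta n$ such entries in all, and every other entry is at most $1+4\zeta$ in absolute value. Call $j$ small if $|y_j|<1/2$, and let $n_0$ be the number of small coordinates. Then
\[
(1-\eps)n\le\|y\|^2\le(1+4\zeta)^2n-\tfrac34(n_0-\zeta n).
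\]
So $n_0=O(\zeta n)$, and only $O(\zeta n)$ patterns contain a small coordinate.

Consider the sign vector of $y$, with zeros signed arbitrarily. Suppose that it matches $b$ patterns of one group, none containing a small coordinate. Their sum $\pi$ has $\|\pi\|^2\le3b$, so
\[
\pi^Ty\ge\|\pi\|^2/2\ge\|\pi\|^2-3b/2 .
\]
But (T3) gives $\pi^Ty\le\|\pi\|^2-2b+\sqrt3\,\zeta b$, a contradiction. Hence the sign vector matches at most $O(\zeta n)+b\cdot O(\zeta n/b)=O(\zeta n)$ patterns, with a constant depending only on $\Delta$. Choose $\zeta$ so that this is less than $\gamma_0N/\Delta$. By Step 1, the formula is satisfiable.

\emph{Step 5: the choice of $b$.} We have shown that $\vP\ge1$ for satisfiable formulas and $\vP<1-\eps$ for unsatisfiable ones. The data of the normalized instance, and $1/\eps$, are bounded by a polynomial in $n$. We may therefore round the data to $O(\ln n)$ bits while changing $f$ by at most $\eps/10$ on the ball. A $(1-\eps/2)$-approximate solution then decides satisfiability. The size of the instance and the time to construct it are $n^{O(b)}$ in general, and $n^{O(1)}2^{O(b)}$ if $p\ge2$.

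For (a), take $b=\lceil\ln n\rceil$. The reduction is polynomial, $\ln m=O(\ln n)$, and $\eps=\sqrt{b/(Kn)}=\Omega(\sqrt{\ln(m)/n})$.

For (b), take $\alpha=1/(2A)$ and $b=\lceil n^{1-\alpha}\rceil$. Then $\eps^{-\kappa}=\Theta(n^\alpha)$ and $\ln\sz=O(n^{1-\alpha}\ln n)$. An algorithm as in (b) would decide satisfiability in time
\[
\exp\bigl(O(n^{1/2}+n^{1-\alpha\delta/\kappa}\ln n)\bigr).
\]
Since $n=N_0(\ln N_0)^{O(1)}$, this contradicts (H).
\end{proof}

\begin{remark}
With $b=1$ the reduction is polynomial for every $p$. So it is NP-hard to approximate (P) within $1-c\,n^{-1/\kappa(p)}$ for some $c=c(p)>0$. For the weighted problem, this extends the NP-hardness results of \cite{HA13,WX16,LXX} from $p\in\{1,2,\infty\}$ to all $p$.
\end{remark}

\section{Conclusions}
For $p\ge2$, the factor $1/2$ in the bound of Wu, Xia and Wang can be removed, and the remaining error has optimal order unless ${\rm P}={\rm NP}$. For every fixed $p\ge1$, (P) has a deterministic polynomial-time approximation scheme. Under (H), the best power of $1/\eps$ in the exponent of its running time is $1$, $4/3$ or $2$, according as $p=1$, $1<p<2$ or $p\ge2$. The constants in Algorithm 2 are large and depend on $p$, and we make no claim about its practical performance. We leave open whether its factor $\ln(1/\eps)$ is needed, and whether the same three powers are optimal when all weights are equal.

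\end{document}
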